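\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}[1]{\|#1\|_{L^p}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\re}{Re}

\title{On Linear Stochastic Approximation:\\
Polyak--Ruppert Concentration by Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Li, Wainwright, Bartlett and Jordan gave a high-probability bound for
averaged linear stochastic approximation with constant step size. In every
direction, its leading term is determined by the exact asymptotic variance.
We give a short proof of this theorem. Restarting the recursion from the
solution at deterministic times reduces the averaged error to two sums of
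independent random variables and a small remainder. Bernstein's inequality
for bounded independent variables then finishes the proof, and it is the only
concentration result that we quote. The resulting bound is stronger than the
original, whose $T^{-1/4}$ remainder disappears. The same reduction derives
the accompanying central limit theorem from the classical one.
\end{abstract}

\section{Introduction}

Linear stochastic approximation solves a system $\bar A\theta=\bar b$ from
noisy observations of its coefficients. Its iterates are usually averaged, as
proposed by Ruppert~\cite{Rup} and by Polyak and Juditsky~\cite{PJ}. For a
constant step size $\eta$, Mou et al.~\cite{Mou} identified the asymptotic
covariance $\Gamma^*(\eta)$ of the average. Their main theorem (Theorem~2 in
the arXiv version, whose numbering we follow) is a finite-sample deviation
bound in any direction $v$, with leading term
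$\sqrt{v^\top\Gamma^*(\eta)v\,\log(1/\delta)}$.

The difficulty is that the noise depends on the current iterate. The averaged
error is essentially a martingale, but its conditional variance is random and
must itself be shown to concentrate. The proof in~\cite{Mou} constructs the
stationary law in Wasserstein space, applies the Burkholder--Davis--Gundy
inequality at three places, and derives a heavy-tailed form of Freedman's
inequality. It then controls the conditional variance by applying the
curvature inequality of Joulin and Ollivier~\cite{JO} to a killed chain.

This paper gives a proof that needs none of these steps, because it never has
to estimate a random variance. We obtain a bound with explicit constants
under a single moment condition (Theorem~\ref{thm:main}). Choosing the order
of that moment gives the theorem of Mou et al.\ with a smaller remainder
(Corollary~\ref{cor:mou}).

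\paragraph{Technical overview:}
Cut time into blocks slightly longer than the time over which the recursion
forgets its starting point. Within each block, evaluate the noise along a copy
of the recursion that was started at the solution one block earlier. Forgetting
makes the cost of this substitution small. The even-numbered block sums are now
independent, and so are the odd-numbered ones. Moreover, the covariance of a
copy started at the solution \emph{increases} to its limit. Each summand
therefore has variance at most $v^\top\Gamma^*(\eta)v$, with no error term.

\subsection{Related work}

The closest later results are those of Durmus et al.~\cite{DMNS} and their
simplified versions by Samsonov et al.~\cite{STNM}, which rest on the
martingale Rosenthal inequality. They bound the norm of a tail average when the
matrices are bounded. The effect of multiplicative noise is estimated there by
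a term of order $\sqrt\eta$ which, on the scale of the central limit theorem,
does not decay with $T$. These results therefore do not recover the directional
variance $v^\top\Gamma^*(\eta)v$. The general theorem of Khodadadian and
Zubeldia~\cite{KZ} has a sub-Gaussian variance proxy in its leading term.
Rosenthal and Bernstein inequalities for general geometrically ergodic chains
are developed in~\cite{DMNS2}. For stochastic gradient methods, geometric
moment contraction has been used to prove Fuk--Nagaev bounds~\cite{LLSW} and
central limit theorems~\cite{LLRW,LZW}; the one in~\cite{LZW} needs only second
moments.

The individual devices that we use are known. Blocking goes back to
Bernstein~\cite{Ber}, and truncation is the method of Fuk and Nagaev~\cite{FN}.
Approximation by finitely dependent sequences is standard for time series; see
Liu, Xiao and Wu~\cite{LXW}. Lemma~\ref{lem:smooth} is the smoothness
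inequality of Pinelis~\cite{Pin} and Rio~\cite{Rio}. It was applied to random
matrix products by Huang et al.~\cite{HNTW} and to the present recursion by
Durmus et al.~\cite{Tight}, and our Lemma~\ref{lem:stable} follows their
method. Monotonicity of the covariance was used for least squares by Jain et
al.~\cite{Jain}, and the telescoping identity is the one in~\cite{Mou}. Our
contribution is to combine these devices so that concentration of the
conditional variance is no longer needed.

\section{Background and problem formulation}

Let $\bar A\in\R^{d\times d}$ be invertible, let $\bar b\in\R^d$, and put
$\theta^*=\bar A^{-1}\bar b$. Given observations $(A_t,b_t)_{t\ge1}$, a step
size $\eta>0$ and a deterministic $\theta_0$, define
\[
\theta_{t+1}=\theta_t-\eta(A_{t+1}\theta_t-b_{t+1}),
\qquad
\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t .
\]
The noise variables are $\Xi_t=A_t-\bar A$, $\xi_t=b_t-\bar b$ and
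$\varepsilon_t=\xi_t-\Xi_t\theta^*$. We write $\Sigma^*=\cov(\varepsilon_1)$.
This is the matrix $\Sigma^*$ of~\cite{Mou} when $\Xi_t$ and $\xi_t$ are
uncorrelated, as is assumed there. We do not need that assumption. Let
$\Lambda^*_\eta$ be the solution of
\begin{equation}\label{eq:lyap}
\bar A\Lambda+\Lambda\bar A^\top-\eta\bar A\Lambda\bar A^\top
-\eta\,\E[\Xi_1\Lambda\Xi_1^\top]=\eta\Sigma^*,
\end{equation}
whose existence and uniqueness are part of Lemma~\ref{lem:cov}, and set
\[
\Gamma^*(\eta)=\bar A^{-1}
\big(\Sigma^*+\E[\Xi_1\Lambda^*_\eta\Xi_1^\top]\big)\bar A^{-\top}.
\]

\section{Main results and their consequences}

Both theorems use the following assumptions.

\begin{assumption}\label{as:iid}
The pairs $(A_t,b_t)$ are i.i.d.\ with mean $(\bar A,\bar b)$.
\end{assumption}

\begin{assumption}\label{as:hurwitz}
The eigenvalues $\lambda_i$ of $\bar A$ satisfy
$\lambda^*:=\min_i\re\lambda_i>0$.
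\end{assumption}

Put $\mu=\min_i|\lambda_i|$ and $\rho=\max_i|\lambda_i|$. Write
$\bar A=UDU^{-1}$, where $D$ is block diagonal with blocks
$\lambda_iI+\frac14(\re\lambda_i)J_i$ and $J_i$ is a nilpotent Jordan block.
Such a complex matrix $U$ is obtained by rescaling a Jordan basis. If $\bar A$
is diagonalizable, $U$ may be any eigenbasis. Let $\kappa$ be the condition
number of $U$.

\begin{assumption}[order $p\ge2$]\label{as:p}
The quantities
$a_p=\sup_{\|u\|_2=1}(\E\|\Xi_1u\|_2^p)^{1/p}$ and
$\nu_p=(\E\|\varepsilon_1\|_2^p)^{1/p}$ are finite, and
\begin{equation}\label{eq:step}
\eta\,(\rho^2+p\kappa^2a_p^2)\le\lambda^* .
\end{equation}
\end{assumption}

\subsection{An asymptotic guarantee}

The first result is Theorem~1 of~\cite{Mou}, without its requirement of more
than two moments.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:iid}--\ref{as:p} with $p=2$, the sequence
$\sqrt T(\bar\theta_T-\theta^*)$ converges in distribution to
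$\mathcal N(0,\Gamma^*(\eta))$.
\end{theorem}

\subsection{Non-asymptotic concentration}

The finite-sample bound involves the radius
\[
R=\kappa\Big(\|\theta_0-\theta^*\|_2+5\nu_p\sqrt{p\eta/\lambda^*}\Big).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:p} hold for some $p\ge2$. For every
$T\ge1$, $\delta\in(0,1)$ and unit vector $v$, with probability at least
$1-\delta$,
\[
\sqrt T\,|v^\top(\bar\theta_T-\theta^*)|
\le2\sqrt{v^\top\Gamma^*(\eta)v\,\log\tfrac8\delta}
+\frac{48R}{\mu\eta\sqrt T}\Big(\frac T\delta\Big)^{1/p}
\sqrt{\log(eT)}\,\log\tfrac8\delta .
\]
\end{theorem}

To state the theorem of Mou et al., let $L=\log(T/\delta)$. Their tail
condition, with parameters $\alpha,\beta,\sigma_A,\sigma_b>0$, is that for all
unit vectors $u$,
\begin{equation}\label{eq:tail}
(\E\|\Xi_1u\|_2^p)^{1/p}\le p^\alpha\sigma_A,
\qquad
(\E|u^\top\xi_1|^p)^{1/p}\le p^\beta\sigma_b .
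\end{equation}
With $\gamma=\max(\alpha,\beta)$, their remainder is
\begin{align*}
\Delta(T,\delta)&=V(\theta^*)
\Big(\frac{\sigma_A+\sigma_b}{T^{1/4}}
+\frac{1+\sqrt{\sigma_A/\lambda^*}}{\eta\sqrt T}\Big)L^{2\gamma+2},
\qquad\text{where}\\
V(\theta^*)&=\frac{\kappa^2}{\mu}\Big\{\|\theta_0-\theta^*\|_2+\|\theta^*\|_2
+\sqrt{\eta/\lambda^*}\,\big(\sigma_A\|\theta^*\|_2+\sigma_b\sqrt d\big)\Big\}.
\end{align*}

\begin{corollary}[{Theorem 2 of \cite{Mou}, strengthened}]\label{cor:mou}
Let $T\ge1$ and $\delta\in(0,\frac12]$. Suppose that
Assumptions~\ref{as:iid} and~\ref{as:hurwitz} hold, that \eqref{eq:tail} holds
for $2\le p\le\max(2,L)$, and that
\begin{equation}\label{eq:moustep}
\eta\le\frac{\lambda^*}{\rho^2+\kappa^2\sigma_A^2L^{2\alpha+1}} .
\end{equation}
Then for every unit vector $v$, with probability at least $1-\delta$,
\begin{equation}\label{eq:mou}
\sqrt T\,|v^\top(\bar\theta_T-\theta^*)|
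\le c\sqrt{\log\tfrac1\delta}\,
\Big\{\sqrt{v^\top\Gamma^*(\eta)v}
+\frac{V(\theta^*)\,L^{\gamma+3/2}}{\kappa\,\eta\sqrt T}\Big\}.
\end{equation}
In particular, this holds with $\Delta(T,\delta)$ as the second term in braces.
The constant $c$ is universal for $T\ge4$, and depends only on $\alpha,\beta$
for $T\le3$.
\end{corollary}

\paragraph{Remarks:}
Compared with $\Delta(T,\delta)$, the remainder in \eqref{eq:mou} has no
$T^{-1/4}$ term, one factor of $\kappa$ fewer, and a lower power of $L$. The
order $1/(\eta\sqrt T)$ cannot be improved: for $d=1$ and no noise, the left
side is asymptotic to $|\theta_0-\theta^*|/(\mu\eta\sqrt T)$.

Three points in the printed statement of~\cite{Mou} have to be made precise.
\begin{enumerate}
\item It allows all $\delta<1$. As $\delta\to1$ its right side tends to zero,
while the error of a noiseless run does not change. Hence $\delta$ must stay
away from $1$, or the logarithm must be modified as in Theorem~\ref{thm:main}.
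\item It asks for \eqref{eq:tail} at ``some'' $p$, but its proof uses orders
up to at least $L$. One fixed moment cannot give a bound that is logarithmic in
$1/\delta$, since $\bar\theta_2$ inherits the tails of $b_1$.
Theorem~\ref{thm:main} covers the case of a fixed moment.
\item It describes $U$ only as a matrix for which
$D+D^{\mathsf H}\succeq\lambda^*I$. Our $U$ has this property. Some
specification is necessary, because the bound is false for an arbitrary such
matrix. Appendix~\ref{app:edge} shows this, and also treats the particular
Jordan scaling used in the appendix of~\cite{Mou}.
\end{enumerate}

\section{Proofs}

\paragraph{Summary of notation:}
Scale $U$ to have operator norm one, and equip $\R^d$ with the inner-product
norm $\|x\|_U=\|U^{-1}x\|_2$. Then $\|x\|_2\le\|x\|_U\le\kappa\|x\|_2$. For a
random vector we write $\Lp X=(\E\|X\|_U^p)^{1/p}$; for a scalar, $\Lp X$ is
the usual norm. Let $\mathcal F_t$ be generated by the first $t$ observations.
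Put $h=\eta\lambda^*$. Condition \eqref{eq:step} and the definition of $R$ give
\begin{equation}\label{eq:h}
h\le1,\qquad
\eta^2\rho^2+p\eta^2\kappa^2a_p^2\le h,\qquad
p\eta^2\kappa^2\nu_p^2\le hR^2/25 .
\end{equation}
Assumptions~\ref{as:iid}--\ref{as:p} are in force through
Section~\ref{sec:main}.

\subsection{Preliminaries}

We use two known facts. Their short proofs are included in
Appendices~\ref{app:alg} and~\ref{app:smooth}.

\begin{lemma}\label{lem:alg}
If $\eta\rho^2\le\lambda^*$, then for all $x\in\R^d$,
\[
\|(I-\eta\bar A)x\|_U^2\le(1-\tfrac32h+\eta^2\rho^2)\|x\|_U^2,
\qquad
\|\bar A^{-1}x\|_U\le\tfrac2\mu\|x\|_U .
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $X,Y\in L^p$, $p\ge2$, take values in a Euclidean space, with
$\E[Y\mid X]=0$. Then $\Lp{X+Y}^2\le\Lp X^2+p\Lp Y^2$. By induction,
martingale differences satisfy $\Lp{\sum_tY_t}^2\le p\sum_t\Lp{Y_t}^2$.
\end{lemma}

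\subsubsection{Properties of the restarted process}

Let $\zeta_t(x)=\varepsilon_t-\Xi_tx$. The error $r_t=\theta_t-\theta^*$
satisfies $r_{t+1}=F_{t+1}(r_t)$, where
\begin{equation}\label{eq:rec}
F_t(x)=(I-\eta\bar A)x+\eta\zeta_t(x)=(I-\eta A_t)x+\eta\varepsilon_t .
\end{equation}
Define the process \emph{restarted at time $s$} by $r_{s,s}=0$ and
$r_{s,t+1}=F_{t+1}(r_{s,t})$ for $t\ge s$. Thus $r_{s,t}$ is a function of the
observations $s+1,\dots,t$ alone.

\begin{lemma}\label{lem:stable}
For $0\le s\le t$, we have $\Lp{r_t}\le R$, $\Lp{r_{s,t}}\le R$ and
$\Lp{r_t-r_{s,t}}^2\le(1-h/2)^{t-s}R^2$.
\end{lemma}

\begin{proof}
Let $X\in L^p$ be $\mathcal F_t$-measurable. By independence,
$\Lp{\Xi_{t+1}X}\le\kappa a_p\Lp X$, and also
$\Lp{\varepsilon_{t+1}}\le\kappa\nu_p$. Both vectors have mean zero given
$\mathcal F_t$. Lemmas~\ref{lem:alg} and~\ref{lem:smooth} and \eqref{eq:h}
therefore give
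\begin{equation}\label{eq:contract}
\Lp{(I-\eta A_{t+1})X}^2
\le(1-\tfrac32h+\eta^2\rho^2+p\eta^2\kappa^2a_p^2)\Lp X^2
\le(1-\tfrac h2)\Lp X^2 .
\end{equation}
In the same way, using $(x+y)^2\le\frac54x^2+5y^2$,
\begin{align*}
\Lp{F_{t+1}(X)}^2
&\le(1-\tfrac32h+\eta^2\rho^2)\Lp X^2
+p\eta^2\kappa^2\big(\tfrac54a_p^2\Lp X^2+5\nu_p^2\big)\\
&\le(1-\tfrac h4)\Lp X^2+\tfrac h4R^2 .
\end{align*}
Since $\|r_0\|_U\le R$, the first two claims follow by induction. The third
follows from \eqref{eq:contract}, because
$r_t-r_{s,t}=(I-\eta A_t)\cdots(I-\eta A_{s+1})r_s$.
\end{proof}

\begin{lemma}\label{lem:cov}
Equation \eqref{eq:lyap} has a unique solution. The covariance of
$\bar A^{-1}\zeta_{t+1}(r_{s,t})$ is a matrix $\Gamma_{t-s}$ that depends only
on $t-s$. Moreover, $\Gamma_k\preceq\Gamma^*(\eta)$ for all $k$, and
$\Gamma_k\to\Gamma^*(\eta)$.
\end{lemma}

\begin{proof}
Let $\mathcal T(M)=\E[(I-\eta A_1)M(I-\eta A_1)^\top]$, so that
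\eqref{eq:lyap} reads $\Lambda=\mathcal T(\Lambda)+\eta^2\Sigma^*$. With
$\Phi_k=(I-\eta A_k)\cdots(I-\eta A_1)$, we have
$\mathcal T^k(xy^\top)=\E[(\Phi_kx)(\Phi_ky)^\top]$. This decays geometrically
by \eqref{eq:contract} and Cauchy--Schwarz. Hence the unique solution is
$\Lambda^*_\eta=\eta^2\sum_{j\ge0}\mathcal T^j(\Sigma^*)$, a series of positive
semidefinite matrices. Let $\Lambda_k$ be the sum of its first $k$ terms.

The vector $r_{s,t}$ has mean zero, by induction, and is independent of
$(A_{t+1},b_{t+1})$. Terms that are linear in $r_{s,t}$ therefore have
expectation zero. This gives
$\cov(r_{s,t+1})=\mathcal T(\cov(r_{s,t}))+\eta^2\Sigma^*$, so
$\cov(r_{s,t})=\Lambda_{t-s}$. For the same reason,
$\cov(\zeta_{t+1}(r_{s,t}))=\Sigma^*+\E[\Xi_1\Lambda_{t-s}\Xi_1^\top]$. The
claims follow because $\Lambda_k$ increases to $\Lambda^*_\eta$.
\end{proof}

\subsubsection{Telescoping with restarts}

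Fix a unit vector $v$ and put $K=2R/(\mu\eta)$. For each $t$, choose a
deterministic restart time $s(t)\in\{0,\dots,t\}$, and set
\[
X_t=v^\top\bar A^{-1}\zeta_{t+1}(r_{s(t),t}).
\]
These are martingale differences, so they are centered and uncorrelated. By
Lemma~\ref{lem:cov}, $\E X_t^2=v^\top\Gamma_{t-s(t)}v$.

\begin{lemma}\label{lem:restart}
We have $T\,v^\top(\bar\theta_T-\theta^*)=\sum_{t<T}X_t+W$, where
\[
\Lp W\le2K+K\Big(h\sum_{t<T}(1-h/2)^{t-s(t)}\Big)^{1/2}.
\]
Moreover, a sum of at most $m$ consecutive $X_t$ has $L^p$ norm at most
$2K\sqrt{hm}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $\bar Ar_t=(r_t-r_{t+1})/\eta+\zeta_{t+1}(r_t)$. Summing
over $t<T$ gives the decomposition with
\[
W=v^\top\bar A^{-1}\Big(\frac{r_0-r_T}{\eta}
-\sum_{t<T}\Xi_{t+1}(r_t-r_{s(t),t})\Big).
\]
Lemma~\ref{lem:alg} gives $|v^\top\bar A^{-1}x|\le\frac2\mu\|x\|_U$, so by
Lemma~\ref{lem:stable} the first term contributes at most $2K$. By
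Lemma~\ref{lem:stable} and \eqref{eq:h},
\begin{align*}
p\Lp{\Xi_{t+1}(r_t-r_{s,t})}^2&\le h(1-h/2)^{t-s}R^2/\eta^2,\\
p\Lp{\zeta_{t+1}(r_{s,t})}^2&\le p\kappa^2(\nu_p+a_pR)^2\le4hR^2/\eta^2 .
\end{align*}
Both claims now follow from the martingale form of Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Fix $m\ge1$ and take $s(t)=m\lfloor t/m\rfloor$. The sums of $X_t$ over the
blocks $[jm,(j+1)m)$ are i.i.d., and an incomplete last block is bounded in
$L^2$. By the classical central limit theorem, $T^{-1/2}\sum_{t<T}X_t$
converges in law to $\mathcal N(0,\sigma_m^2)$, where
$\sigma_m^2=\frac1m\sum_{k<m}v^\top\Gamma_kv$. Lemma~\ref{lem:restart} gives
$\|W\|_{L^2}\le2K+K\sqrt{2\lceil T/m\rceil}$. Hence, for $u\in\R$,
\[
\limsup_{T\to\infty}
\Big|\E e^{iu\sqrt T\,v^\top(\bar\theta_T-\theta^*)}-e^{-u^2\sigma_m^2/2}\Big|
\le|u|K\sqrt{2/m}.
\]
Let $m\to\infty$. Then $\sigma_m^2\to v^\top\Gamma^*(\eta)v$ by
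Lemma~\ref{lem:cov}. As $u$ and $v$ are arbitrary, the characteristic functions
converge to that of $\mathcal N(0,\Gamma^*(\eta))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use Bernstein's inequality in the following form
\cite[Theorem~2.10]{BLM}. If the $Y_j$ are independent and centered, with
$|Y_j|\le b$ and $\sum_j\E Y_j^2\le S$, then for $x>0$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|\sum_jY_j\Big|>\sqrt{2Sx}+bx/3\Big)\le2e^{-x}.
\end{equation}

\paragraph{Independent blocks:}
Let $\ell=\log(eT)$ and $m=\lceil2\ell/h\rceil$, so that $hm\le3\ell$. Split
$\{0,\dots,T-1\}$ into the blocks $I_j=\{t<T:jm\le t<(j+1)m\}$, of which at
most $T$ are nonempty. For $t\in I_j$ take $s(t)=\max(j-1,0)\,m$, and put
$Z_j=\sum_{t\in I_j}X_t$.

The variable $Z_j$ depends only on the observations with index in
$((j-1)m,(j+1)m]$. Hence the $Z_j$ with $j$ even are independent, and so are
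those with $j$ odd. By Lemma~\ref{lem:cov}, the total variances $S_0,S_1$ of
these two families satisfy
\[
S_0+S_1=\sum_{t<T}\E X_t^2\le T\,v^\top\Gamma^*(\eta)v .
\]
We have $t-s(t)=t$ on $I_0$ and $t-s(t)\ge m$ elsewhere. Therefore
$h\sum_{t<T}(1-h/2)^{t-s(t)}\le2+Te^{-\ell}\le3$, and Lemma~\ref{lem:restart}
shows that $W$ and every $Z_j$ have $L^p$ norm at most $4K\sqrt\ell$.

\paragraph{Truncation:}
Put $\tau=4K\sqrt\ell\,(4T/\delta)^{1/p}$. We may assume $K>0$, since otherwise
the error vanishes. Both $\E|W|^p$ and $\sum_j\E|Z_j|^p$ are at most
$\tau^p\delta/4$. By Markov's inequality, with probability at least
$1-\delta/2$ we have $|W|\le\tau$ and every $Z_j$ equals
$Z_j'=Z_j\mathbf 1\{|Z_j|\le\tau\}$. Since $\E Z_j=0$,
\[
\sum_j|\E Z_j'|\le\tau^{1-p}\sum_j\E|Z_j|^p\le\tau .
\]
The variables $Z_j'-\E Z_j'$ are bounded by $2\tau$ and have variance at most
$\E Z_j^2$. Apply \eqref{eq:bern} to the even and odd families with
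$x=\log(8/\delta)>2$. The two failure probabilities add up to at most
$\delta/2$. Thus, with probability at least $1-\delta$,
\[
T\,|v^\top(\bar\theta_T-\theta^*)|
\le\sqrt{2S_0x}+\sqrt{2S_1x}+\tfrac43\tau x+2\tau
\le2\sqrt{T\,v^\top\Gamma^*(\eta)v\;x}+3\tau x .
\]
Finally, $3\tau\le48R\sqrt\ell\,(T/\delta)^{1/p}/(\mu\eta)$. Dividing by
$\sqrt T$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:mou}}

Suppose that $L\ge2$, which holds whenever $T\ge4$, and take $p=L$. Minkowski's
inequality in $L^{p/2}$, applied to the squared coordinates of $\xi_1$, gives
$(\E\|\xi_1\|_2^p)^{1/p}\le p^\beta\sigma_b\sqrt d$. Hence
\[
a_p\le L^\alpha\sigma_A,\qquad
\nu_p\le L^\gamma\big(\sigma_A\|\theta^*\|_2+\sigma_b\sqrt d\big),\qquad
R/\mu\le5L^{\gamma+1/2}V(\theta^*)/\kappa .
\]
In particular, \eqref{eq:moustep} implies \eqref{eq:step}. We also have
$(T/\delta)^{1/p}=e$, $\log(eT)\le2L$, and
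$\log\frac8\delta\le4\log\frac1\delta\le4\sqrt{L\log(1/\delta)}$. Substituting
these bounds into Theorem~\ref{thm:main} gives \eqref{eq:mou}. If $L<2$, then
$T\le3$ and Chebyshev's inequality suffices; see Appendix~\ref{app:edge}. \qed

\section{Discussion}

The central limit theorem and the concentration bound both follow from
Lemma~\ref{lem:restart}, with different restart times. Restarting at the
beginning of each block gives i.i.d.\ sums and identifies the limit. Restarting
one block earlier makes the substitution no more costly than the boundary term
$(r_0-r_T)/\eta$, which is why no $T^{-1/4}$ term appears. We have not
addressed the $\ell_\infty$ bound or the critical case of~\cite{Mou}, which are
separate theorems with different hypotheses.

\appendix

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

It suffices to treat one block $B=\lambda I+q(\re\lambda)J$ of $D$. Here
$q=\frac14$, but we allow any $q\in[0,\frac12]$. Put $u=\eta\re\lambda\ge h$
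and $z=|1-\eta\lambda|$. Then $z^2\le1-2u+\eta^2\rho^2\le1-u$, so
$z\le1-u/2$. It follows that
\begin{equation}\label{eq:block}
\|I-\eta B\|_{\mathrm{op}}^2\le(z+qu)^2\le z^2+2qu
\le1-2(1-q)h+\eta^2\rho^2 .
\end{equation}
The smallest singular value of $B$ is at least $(1-q)|\lambda|\ge\mu/2$, which
gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We may assume $\Lp X>0$. Write $|\cdot|$ for the Euclidean norm, and let
$f(u)=\E|X+uY|^p$. This function is convex and, by dominated convergence, twice
continuously differentiable. We have
$f'(0)=p\,\E[|X|^{p-2}\langle X,Y\rangle]=0$, so $f\ge f(0)>0$. The Hessian of
$|x|^p$ is at most $p(p-1)|x|^{p-2}I$, and H\"older's inequality then gives
$f''\le p(p-1)f^{1-2/p}\Lp Y^2$. Since $2/p\le1$, the function $g=f^{2/p}$
satisfies $g'(0)=0$ and $g''\le\frac2pf^{2/p-1}f''\le2(p-1)\Lp Y^2$. Hence
$g(1)\le g(0)+(p-1)\Lp Y^2$. \qed

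\section{Bounded horizons and the choice of basis}\label{app:edge}

\paragraph{Bounded horizons:}
In Corollary~\ref{cor:mou}, suppose that $L\le L_0$, and let $\lesssim$ hide
constants depending on $\alpha,\beta,L_0$. Then $T\lesssim1$,
$1/\delta\lesssim1$ and $L\ge\log2$. Condition \eqref{eq:moustep} gives
$\eta\kappa a_2\lesssim1$, $\eta\le\sqrt{\eta/\lambda^*}$ and $\eta\mu\le1$. By
\eqref{eq:rec}, Lemma~\ref{lem:alg} and the triangle inequality,
$\|r_{t+1}\|_{L^2}\lesssim\|r_t\|_{L^2}+\eta\kappa\nu_2$. Therefore
$\|\bar\theta_T-\theta^*\|_{L^2}\lesssim\mu V(\theta^*)/\kappa
\le V(\theta^*)/(\kappa\eta)$, and Chebyshev's inequality gives
\eqref{eq:mou}.

\paragraph{The basis cannot be arbitrary:}
Let $\bar A$ have ones on and above the diagonal and zeros below it. Then
$\lambda^*=\mu=\rho=1$ and
$\bar A+\bar A^\top=I+\mathbf 1\mathbf 1^\top$, so $U=I$ satisfies
$D+D^{\mathsf H}\succeq\lambda^*I$. Take no noise (so that $\sigma_A,\sigma_b$
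may be arbitrarily small), $\theta^*=0$, $\theta_0=v=\mathbf 1/\sqrt d$,
$\eta=\frac12$ and $T=2$. Then $v^\top\bar\theta_2=1-(d+1)/8$, whereas the
bound of~\cite{Mou} with $\kappa=1$ stays bounded as $d\to\infty$.

\paragraph{The Jordan scaling of~\cite{Mou}:}
Appendix~A of~\cite{Mou} constructs a basis $U_0$ with $q=\frac12$ in place of
our $q=\frac14$. The two choices coincide when $\bar A$ is diagonalizable.
Otherwise, Corollary~\ref{cor:mou} holds with $\kappa=\kappa(U_0)$ in each of
the following two forms.

First, it holds with the same constant $c$ if the right side of
\eqref{eq:moustep} is halved. Indeed, \eqref{eq:block} now gives the factor
$1-h+\eta^2\rho^2$, while $\eta^2\rho^2+p\eta^2\kappa^2a_p^2\le h/2$. Both
displays in the proof of Lemma~\ref{lem:stable} keep their final bounds, and
nothing else changes. (The proof in~\cite{Mou} likewise loses constant factors
in the step size.)

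Second, it holds on the whole range \eqref{eq:moustep} with $c$ depending only
on $\alpha$, $\beta$ and the size $k$ of the largest Jordan block. Multiply the
columns of $U_0$ within each block by $1,\frac12,\frac14,\dots$. This gives a
basis $U$ with $q=\frac14$ and $\kappa(U)\le2^{k-1}\kappa(U_0)$. Put
$p=4^{1-k}L$. If $p\ge2$, then \eqref{eq:step} holds for $U$, and the proof of
Corollary~\ref{cor:mou} applies with $(T/\delta)^{1/p}=\exp(4^{k-1})$. If
$p<2$, use the bounded-horizon argument with $L_0=2\cdot4^{k-1}$.

\end{document}
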